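# LIMITS OF PENALTY MULTIPLIERS AT ABNORMAL POINTS OF ANALYTIC PROBLEMS WITH EQUALITY AND INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Abstract: An abnormal local minimizer with $k$ active constraints is known to have Lagrange multipliers whose Hessian is non-negative on a subspace of codimension $k-1$ rather than $k$. We ask whether the multipliers generated by a penalty method are of this kind. The problem is finite-dimensional and real analytic, and the subproblems are solved to second order, with errors of the order of the reciprocal penalty coefficient. Then every limit multiplier with zero cost coefficient has the sharper property, whether or not the feasible limit point is optimal. At an abnormal local minimizer, all limit multipliers have it, provided that the Mangasarian-Fromovitz condition or the second-order sufficient condition holds, or that the subproblems are solved globally. Examples show that analyticity, the order of the errors and the last proviso cannot be dropped.

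Keywords: Mathematical Programming, Abnormal Points, Second-order Conditions, Penalty Methods

## 1. INTRODUCTION

Let $x_0$ be a feasible point of the problem

$$(\mathcal P)\qquad f(x)\to\min,\quad F_1(x)=0,\quad F_2(x)\le 0,$$

where $x\in R^n$, and $f$, $F_1$, $F_2$ are twice continuously differentiable, with values in $R^1$, $R^{k_1}$, $R^{k_2}$. Our considerations are local, so we discard the inactive inequalities. Thus $F=(F_1,F_2)$ has $k=k_1+k_2\ge1$ coordinates $F^i$, and $F(x_0)=0$. The point $x_0$ is *abnormal* if $\operatorname{rank}F'(x_0)<k$.

For $\lambda=(\lambda^0,\bar\lambda)\in R^1\times R^k$, put

$$\mathcal L(x,\lambda)=\lambda^0f(x)+\langle\bar\lambda,F(x)\rangle .$$

Primes denote derivatives in $x$. The set $\Lambda$ of Lagrange multipliers at $x_0$ is given by

$$\mathcal L'(x_0,\lambda)=0,\quad \lambda^0\ge0,\quad \bar\lambda^i\ge0\ \ (i>k_1),\quad|\lambda|=1 .$$

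We call a multiplier *normal* if $\lambda^0>0$ and *singular* if $\lambda^0=0$. Let $N=\ker F'(x_0)$. The set $\Lambda_r$ consists of those $\lambda\in\Lambda$ for which $\mathcal L''(x_0,\lambda)$ is non-negative on some subspace $\Pi\subseteq N$ of codimension at most $r$ in $R^n$. The critical cone is

$$\mathcal K=\{h:\ \langle f'(x_0),h\rangle\le0,\ F_1'(x_0)h=0,\ F_2'(x_0)h\le0\}.$$

If $x_0$ is a local minimizer, then the condition

$$\forall h\in\mathcal K\quad\exists\lambda\in\Lambda_r:\quad \mathcal L''(x_0,\lambda)[h,h]\ge0 \tag{1}$$

holds with $r=k$ (Arutyunov, 1998; Arutyunov, 2000). If the minimizer is abnormal, then (1) holds with $r=k-1$. This sharpening is due to (Arutyunov and Karamzin, 2006) for equality constraints, and to (Arutyunov, Karamzin and Pereira, 2008) for problem $(\mathcal P)$.

These are existence theorems. At an abnormal point there are usually many multipliers, and a numerical method makes its own choice among them. Consider, for instance, the penalty function

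$$P_\varepsilon(x)=f(x)+\frac1{2\varepsilon}|F(x)^+|^2,$$

where the sign $+$ replaces the last $k_2$ coordinates by their positive parts. Let $x_j\to x_0$ be local minimizers of $P_{\varepsilon_j}$, where $\varepsilon_j\to0$. The multiplier estimates are $y_j=F(x_j)^+/\varepsilon_j$, and the form $\mathcal L''(x_j,(1,y_j))$ is non-negative on $\ker F'(x_j)$. Each of these kernels contains a subspace of dimension $\max\{n-k,0\}$. By passing to a limit of such subspaces, one finds that all limit points of $(1,y_j)/|(1,y_j)|$ belong to $\Lambda_k$. This is the argument behind Arutyunov's condition. It gives no information about $\Lambda_{k-1}$, which leads to the following question.

*Do the multipliers produced by the penalty method belong, in the limit, to the smaller set $\Lambda_{k-1}$?*

In general they do not. Consider the problem

$$(E1)\quad\begin{cases}-x_1^2\to\min\\ \text{subject to }\ x_1^3+x_1x_2^2=0 .\end{cases}$$

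The feasible set is the line $x_1=0$, so the origin is an abnormal minimizer. If $2\varepsilon<\tau^4$, then $(0,\tau)$ is a local minimizer of $P_\varepsilon$, with $y=0$. Letting $\tau\to0$, we obtain the multiplier $(1,0)$, which is not in $\Lambda_0$.

We show that, for analytic data, such failures are confined to a definite class of cases. A singular limit multiplier always belongs to $\Lambda_{k-1}$, even if $x_0$ is not a minimizer. A normal one belongs to $\Lambda_{k-1}$ if $x_0$ is an abnormal minimizer satisfying a mild second-order hypothesis. Both statements hold for local and inexact solutions of the subproblems, with errors $O(\varepsilon)$. The first follows from a differentiation along an analytic arc. The second requires, in addition, a comparison of the parities of two topological degrees.

The idea of gaining one dimension by combining a perturbation method with real algebraic geometry belongs to the authors of the sharpened condition. Curve selection was applied to central paths in (Halická, de Klerk and Roos, 2002), and a Łojasiewicz-type inequality to augmented Lagrangians in (Andreani, Martínez and Svaiter, 2010). A related loss of one negative eigenvalue, at global minimizers of quadratic problems with two constraints, appears in (Peng and Yuan, 1997).

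The convergence theory of second-order methods obtains a Hessian that is non-negative on $N$ under constant rank conditions or their weakenings, see (Andreani, Martínez and Schuverdt, 2007; Andreani, Birgin, Martínez and Schuverdt, 2010; Andreani, Haeser, Ramos and Silva, 2017). A recent development of that approach is (Li, Yamakawa, Fukuda and Yamashita, 2025). No condition on the rank of $F'$ near $x_0$ is imposed below.

## 2. THE MAIN RESULTS

We first describe the admissible iterates without reference to a particular algorithm. Put $L(x,y)=f(x)+\langle y,F(x)\rangle$.

Let $x_j\to x_0$, $y_j\in R^k$ and $\varepsilon_j\to0+$. We call $(x_j,y_j,\varepsilon_j)$ a *penalty sequence* if there is a constant $C$ with the following property. For each term $(x,y,\varepsilon)$, we have $y^i\ge0$ for $i>k_1$, and there is a set $J$, $\{1,\dots,k_1\}\subseteq J\subseteq\{1,\dots,k\}$, such that

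$$|F^i(x)-\varepsilon y^i|\le C\varepsilon\ \ (i\in J),\qquad y^i=0,\ \ F^i(x)\le0\ \ (i\notin J), \tag{2}$$

$$|L'(x,y)|\le C\varepsilon, \tag{3}$$

$$L''(x,y)[w,w]+\frac C\varepsilon\sum_{i\in J}\langle (F^i)'(x),w\rangle^2\ge-C\varepsilon|w|^2\quad\forall w\in R^n. \tag{4}$$

The limit points of $(1,y_j)/|(1,y_j)|$ are its *limit multipliers*. By the argument in the introduction, they belong to $\Lambda_k$.

Local minimizers of $P_\varepsilon$ satisfy (2)–(4). Indeed, let $J$ consist of the equalities and of the inequalities with $F^i(x)\ge0$. Then $x$ also minimizes locally the smooth function $f+\frac1{2\varepsilon}\sum_{i\in J}(F^i)^2$. Relations (3) and (4) allow errors $O(\varepsilon)$ in the first- and second-order conditions for this function.

The same applies to the augmented Lagrangian $f+\frac1{2\varepsilon}|(F+\varepsilon\hat y)^+|^2$ with bounded shifts $\hat y=\hat y^+$, where $y=(\hat y+F(x)/\varepsilon)^+$. For $k_1=0$, the definition also covers the barrier $f-\varepsilon\sum_i\ln(-F^i)$, provided that the estimates $y^i=-\varepsilon/F^i(x)$ stay bounded and bounded away from zero.

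**Theorem 2.1** *Let $f$ and $F$ be real analytic near the feasible point $x_0$. Then every singular limit multiplier of a penalty sequence belongs to $\Lambda_{k-1}$.*

For normal multipliers we use one of two hypotheses. The first concerns the problem, and the second concerns the sequence.

$(H1)$ For every nonzero $h\in N$, there is $\mu\in\Lambda$ such that $\mathcal L''(x_0,\mu)[h,h]\ge0$, the inequality being strict if $\mu$ is singular.

$(H2)$ There is a neighborhood $O$ of $x_0$ such that $f(x_j)\le\inf_O P_{\varepsilon_j}+C\varepsilon_j$ for all $j$.

**Theorem 2.2** *Let $f$ and $F$ be real analytic near $x_0$, and let $x_0$ be an abnormal local minimizer of problem $(\mathcal P)$. Consider a penalty sequence, and assume $(H1)$ or $(H2)$. Then all its limit multipliers belong to $\Lambda_{k-1}$.*

If $h\in N$, then $h$ or $-h$ lies in $\mathcal K$. Hence, at an abnormal minimizer, $(H1)$ follows from any one of the following conditions:

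- the Mangasarian-Fromovitz constraint qualification $(MFCQ)$, that is, the absence of singular multipliers, by (1) with $r=k$;
- more generally, the absence of singular multipliers in $\Lambda_{k-1}$, by (1) with $r=k-1$;
- the second-order sufficient condition, $\max_{\mu\in\Lambda}\mathcal L''(x_0,\mu)[h,h]>0$ for all nonzero $h\in\mathcal K$.

Hypothesis $(H2)$ holds when $x_j$ minimizes $P_{\varepsilon_j}$ over $O$.

The last theorem is a converse of Theorem 2.1.

**Theorem 2.3** *Let $\lambda$ be a singular element of $\Lambda_{k-1}$ or a normal element of $\Lambda_k$. Then one can add to $f$ and $F$ polynomials in $(x-x_0,z)\in R^{n+1}$, without terms of degree less than three, so that the resulting problem has a penalty sequence converging to $(x_0,0)$ with limit multiplier $\lambda$.*

This modification does not change the sets $\Lambda_r$, but it need not preserve minimality. Thus, for analytic problems with prescribed first and second derivatives at $x_0$ and one auxiliary variable, the set of all possible limit multipliers is exactly

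$$\Lambda_{k-1}\cup\{\lambda\in\Lambda_k:\lambda^0>0\}.$$

## 3. PROOFS

We use the basic properties of the Brouwer degree (Lloyd, 1978) and the curve selection lemma (Łojasiewicz, 1965). The latter reads as follows. Let a set $S$ be defined near a point $p$ by finitely many analytic equations and inequalities, and let $p$ belong to its closure. Then there is an analytic arc $\gamma$, defined near $t=0$, with $\gamma(0)=p$ and $\gamma(t)\in S$ for small $t>0$.

### 3.1 Passage to an analytic arc

Let the data be analytic, and let $\lambda$ be a limit multiplier. Pass to a subsequence along which $J$ is constant and $(1,y_j)/|(1,y_j)|\to\lambda$.

Consider the triples $(x,\varepsilon,\nu)$, where $\nu=(\nu^0,\bar\nu)$, such that $\varepsilon>0$, $|\nu|=1$, $\nu^0>0$, and (2)–(4) hold with $y=\bar\nu/\nu^0$. After clearing denominators, these conditions become finitely many analytic equations and inequalities. For (4), one uses the principal minors. The point $(x_0,0,\lambda)$ lies in the closure of this set.

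We therefore obtain analytic functions $x(t)\to x_0$ and $\varepsilon(t)\to0$, and a meromorphic function $y(t)$, that satisfy (2)–(4) for small $t>0$. Moreover,

$$(1,y)/s\to\lambda,\qquad\text{where } s=|(1,y)|\ge1 .$$

Any further analytic inequality in $(x,\varepsilon)$ satisfied by the subsequence can be imposed on the arc as well. In Subsections 3.1–3.3, $L'$ and $L''$ are evaluated at $(x(t),y(t))$, and asymptotic notation on the arc refers to $t\to0+$.

Define $g(t)\in R^k$ by $g^i=F^i(x(t))$ for $i\in J$ and $g^i=0$ otherwise. Since $g\to0$, (2) gives

$$g=\varepsilon y+O(\varepsilon),\qquad |g|=O(\varepsilon s),\qquad \varepsilon s\to0. \tag{5}$$

Let $D=t\,d/dt$. If a meromorphic vector function $\phi\not\equiv0$ has order $m$ at $t=0$, then

$$D\phi=m\phi+O(t|\phi|). \tag{6}$$

In particular, $D\phi=O(|\phi|)$, and $D\phi=O(t)$ if $\phi$ is bounded.

**Lemma 3.1** *If $w=w(t)\to0$ and $F'(x)w=Dg$, then*

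$$L''[w,w]\ge-\langle Dy,Dg\rangle-o(\varepsilon).$$

*Proof.* Put $p=Dx$ and $r=L'$. Then $p\to0$, and $Dr=O(\varepsilon)$ by (3) and (6). The coordinates with indices in $J$ of both $F'(x)p$ and $F'(x)w$ coincide with those of $Dg$. Hence (4) gives

$$L''[w-p,w-p]\ge-C\varepsilon|w-p|^2=-o(\varepsilon).$$

Differentiating $r$ along the arc, we get $L''p+F'(x)^TDy=Dr$. Since $Dy$ vanishes outside $J$,

$$L''[p,w]=\langle Dr,w\rangle-\langle Dy,Dg\rangle,\qquad L''[p,p]=\langle Dr,p\rangle-\langle Dy,Dg\rangle .$$

The terms containing $Dr$ are $o(\varepsilon)$. It remains to use the identity

$$L''[w,w]=L''[w-p,w-p]+2L''[p,w]-L''[p,p].\qquad\square$$

Theorems 2.1 and 2.2 are proved by contradiction, so suppose that $\lambda\notin\Lambda_{k-1}$. Put $d=k-\operatorname{rank}F'(x_0)$, so that $\operatorname{codim}N=k-d$. The least codimension in $N$ of a subspace on which $\mathcal L''(x_0,\lambda)$ is non-negative equals the number of negative eigenvalues of this form on $N$. By our supposition, this number is at least $d$.

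Choose a subspace $V\subseteq N$ of dimension $d$ on which $\mathcal L''(x_0,\lambda)$ is negative definite. Put

$$E=V\oplus N^\perp,\qquad T=T(t)=F'(x(t))|_E .$$

Note that $\dim E=k$.

**Lemma 3.2** *There are $c,K>0$ such that, for small $t>0$,*

$$L''[w,w]\le s\,(K|Tw|^2-c|w|^2)\quad\forall w\in E. \tag{7}$$

*The operator $T:E\to R^k$ is invertible, and*

$$\|T^{-1}\|=O\big((\varepsilon s)^{-1/2}\big), \tag{8}$$

$$c\,s\,|T^{-1}Dg|^2\le\langle Dy,Dg\rangle+o(\varepsilon s^2). \tag{9}$$

*Proof.* The kernel of $F'(x_0)$ in $E$ is $V$. Hence the form $\mathcal L''(x_0,\lambda)[w,w]-K|F'(x_0)w|^2$ is negative definite on $E$ for large $K$. Since $L''/s\to\mathcal L''(x_0,\lambda)$, we obtain (7).

Combining (7) with (4) gives

$$(cs-C\varepsilon)|w|^2\le(Ks+C/\varepsilon)|Tw|^2\quad\forall w\in E .$$

As $s\ge1$ and $\varepsilon s\to0$, this proves the invertibility of $T$ and (8).

Now take $w=T^{-1}Dg$. By (5) and (6), $|Dg|=O(\varepsilon s)$, so $w\to0$ by (8). Lemma 3.1 and (7) yield

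$$cs|w|^2\le\langle Dy,Dg\rangle+Ks|Dg|^2+o(\varepsilon).$$

Here $s|Dg|^2=O(\varepsilon^2s^3)=o(\varepsilon s^2)$, and (9) follows. $\square$

### 3.2 Proof of Theorem 2.1

Let $\lambda$ be singular. Then $y$ has a pole of some order $a\ge1$, and $|y|/s\to1$. By (5), $g=\varepsilon y+o(\varepsilon s)$. Thus $g\not\equiv0$, and $g$ has a zero of some order $q\ge1$. By (6),

$$Dy=-ay+o(s),\qquad Dg=q\varepsilon y+o(\varepsilon s).$$

Consequently, $\langle Dy,Dg\rangle=-(aq+o(1))\,\varepsilon s^2$. The right-hand side of (9) is then negative for small $t$, which is impossible. $\square$

### 3.3 Proof of Theorem 2.2

In view of Theorem 2.1, we may assume that $\lambda$ is normal. Then $y$ is analytic at $t=0$, $s$ is bounded, $Dy=O(t)$ and $g=O(\varepsilon)$. Since $x_0$ is abnormal, $d\ge1$.

*Step 1. Two estimates.* The function $\ell(t)=L(x,y)=f(x)+\langle y,g\rangle$ is analytic, $\ell(0)=f(x_0)$, and

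$$D\ell=\langle L',Dx\rangle+\langle Dy,g\rangle=O(t\varepsilon).$$

The functions $\ell-\ell(0)$ and $D\ell$ have the same order. Therefore

$$\ell(t)=f(x_0)+o(\varepsilon),\qquad f(x(t))=f(x_0)+O(\varepsilon). \tag{10}$$

Next, (9) gives $|T^{-1}Dg|=o(\sqrt\varepsilon)$. Let $m\ge1$ be the order of $\varepsilon(t)$. The function $g/\varepsilon$ is bounded, hence analytic, so $Dg=mg+o(\varepsilon)$. By (8),

$$|T^{-1}g|=o(\sqrt\varepsilon). \tag{11}$$

*Step 2. A quadratic mapping without zeros.* Let $\pi$ be the orthogonal projector onto $(\operatorname{im}F'(x_0))^\perp$, and put $Q(v)=\frac12\pi F''(x_0)[v,v]$. We claim that $Q(v)\ne0$ for all nonzero $v\in V$.

Otherwise, $F''(x_0)[v,v]=F'(x_0)u$ for some $u$ and some nonzero $v\in V$. For every $\mu\in\Lambda$, we then have

$$\mathcal L''(x_0,\mu)[v,v]=\mu^0\kappa,\qquad\text{where }\kappa=f''(x_0)[v,v]-\langle f'(x_0),u\rangle .$$

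Taking $\mu=\lambda$ shows that $\kappa<0$. This contradicts $(H1)$ with $h=v$.

Under $(H2)$, consider the curve $\chi(\tau)=x_0+\tau v-\tau^2u/2$. Since $\lambda$ is normal and $v\in N$, we have $\langle f'(x_0),v\rangle=0$. Hence

$$F(\chi(\tau))=O(\tau^3),\qquad f(\chi(\tau))=f(x_0)+\kappa\tau^2/2+O(\tau^3).$$

With $\tau=\varepsilon_j^{1/3}$, hypothesis $(H2)$ gives $f(x_j)\le f(x_0)+\kappa\varepsilon_j^{2/3}/2+O(\varepsilon_j)$. Thus $(f(x_0)-f(x_j))^3\ge c_1\varepsilon_j^2$ for some $c_1>0$ and all large $j$. We can select an arc that also satisfies this inequality, and this contradicts (10). The claim is proved.

*Step 3. An even degree.* For $w\in E$, put

$$\Psi_t(w)=F(x(t)+w)-F(x(t))+g(t),\qquad \Psi_0(w)=F(x_0+w).$$

Write $w=v+u$, with $v\in V$ and $u\in N^\perp$. Let $M(w)=F'(x_0)u+Q(v)$ and $H_\sigma=(1-\sigma)M+\sigma\Psi_0$. Uniformly in $\sigma\in[0,1]$, as $w\to0$,

$$(I-\pi)H_\sigma(w)=F'(x_0)u+O(|w|^2),\qquad \pi H_\sigma(w)=Q(v)+O(|u||w|+|w|^3).$$

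If $H_\sigma(w)=0$, the first relation gives $|u|=O(|w|^2)$. The second relation and Step 2 then give $|v|^2=O(|w|^3)$. For small $w$, this forces $w=0$. So $\Psi_0$ and $M$ have the same degree with respect to $0$ on every sufficiently small ball $B_\delta=\{w\in E:|w|\le\delta\}$.

This degree is even. Indeed, $M(v+u)=M(-v+u)$, and $M'$ is singular at the points with $v=0$, because $d\ge1$. Hence the preimages of a regular value of $M$ come in pairs. Since $\Psi_t\to\Psi_0$ uniformly, the degree of $\Psi_t$ on $B_\delta$ is even for each small fixed $\delta$ and all sufficiently small $t$.

*Step 4. Localization of the zeros.* Let $w\in B_\delta$ and $\Psi_t(w)=0$, that is, $F(x+w)=F(x)-g$. By (2), the coordinates of this vector vanish on $J$ and are non-positive outside $J$. So $x+w$ is feasible, and $\langle y,F(x+w)\rangle=0$. For small $\delta$ and $t$, the minimality of $x_0$ yields

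$$f(x_0)\le L(x+w,y)=\ell+\langle L',w\rangle+\tfrac12L''[w,w]+O(|w|^3).$$

We also have $Tw=-g+O(|w|^2)$. Using (3), (7) and (10), we obtain

$$\tfrac c2|w|^2\le o(\varepsilon)+C\varepsilon|w|+O(|w|^3),$$

where the term $o(\varepsilon)$ does not depend on $w$, and the constant in the last term does not depend on $t$. Fix $\delta$ so small that the last term is at most $c|w|^2/4$. Then all zeros of $\Psi_t$ in $B_\delta$ lie in a ball about the origin of radius $o(\sqrt\varepsilon)$.

*Step 5. An odd degree.* Put $\Theta(w)=w-T^{-1}\Psi_t(w)$. Since $\Psi_t'(0)=T$, (8) gives $\|\Theta'(w)\|=O(|w|/\sqrt\varepsilon)$. Hence there is a constant $\theta>0$ such that $\|\Theta'\|\le1/2$ on the ball $|w|\le\theta\sqrt\varepsilon$.

By (11), $|\Theta(0)|=o(\sqrt\varepsilon)$. For small $t$, therefore, $\Theta$ is a contraction of this ball into itself. So $\Psi_t$ has exactly one zero there, and its derivative $T(I-\Theta')$ at this zero is invertible. By Step 4, there are no other zeros in $B_\delta$. The degree of $\Psi_t$ on $B_\delta$ is thus $\pm1$, contrary to Step 3. $\square$

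### 3.4 Proof of Theorem 2.3

Let $x_0=0$. Take the subspace $\Pi$ from the definition of $\Lambda_{k-1}$ in the singular case, and from that of $\Lambda_k$ in the normal case. Its codimension in $N$ is at most $d-1$ and $d$, respectively.

Hence there is a linear operator $A:R^n\to(\operatorname{im}F'(0))^\perp$ with $N\cap\ker A=\Pi$. In the singular case, we can also require $\operatorname{im}A\perp\bar\lambda$. Put $B(z)=F'(0)+z^2A$ and $\rho=\operatorname{dist}(w,\Pi)$. In this subsection, $c$ and $K$ denote positive constants that may change from line to line. For small $z>0$,

$$|B(z)w|^2\ge cz^4\rho^2. \tag{12}$$

Moreover, any fixed quadratic form $q$ that is non-negative on $\Pi$ satisfies

$$q(w)\ge-K|w|\rho\ge-z|w|^2-K^2z^{-1}\rho^2. \tag{13}$$

In both cases, we construct data $\tilde f,\tilde F$ and functions $y(z),\varepsilon(z)$ such that, at the point $(0,z)$, one has $\tilde F=\varepsilon y$ and the gradient of the new Lagrangian $\tilde L$ vanishes. We take $J=\{1,\dots,k\}$. It then suffices to check that the form

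$$\Omega(w,\omega)=\tilde L''[(w,\omega),(w,\omega)]+\varepsilon^{-1}|\tilde F'(w,\omega)|^2$$

is non-negative on $R^n\times R^1$ for small $z>0$. Here the derivatives are taken in $(x,z)$, with the multiplier held fixed.

*Singular case.* Put $b=f'(0)$ and

$$\tilde f=f(x)-\tfrac83z^3,\qquad \tilde F=F(x)+z^2Ax+\big(z^8-z^5\langle b,x\rangle+z|x|^2\big)\bar\lambda,$$

$$y=z^{-5}\bar\lambda,\qquad\varepsilon=z^{13}.$$

The two required equalities follow from $|\bar\lambda|=1$ and $\bar\lambda\perp\operatorname{im}B(z)$. The same facts give

$$\begin{aligned}\Omega\ge{}& f''(0)[w,w]+z^{-5}\mathcal L''(0,\lambda)[w,w]+2z^{-4}|w|^2\\ &-10z^{-1}\omega\langle b,w\rangle+40z\omega^2+z^{-13}|B(z)w|^2 .\end{aligned}$$

The sum of the two terms containing $\omega$ is at least $-z^{-3}\langle b,w\rangle^2$. By (12) and (13),

$$\Omega\ge(z^{-4}-Kz^{-3})|w|^2+(cz^{-9}-Kz^{-6})\rho^2\ge0 .$$

*Normal case.* Write $\bar\lambda/\lambda^0=\beta e$, where $\beta\ge0$, $|e|=1$ and $e^i\ge0$ for $i>k_1$. Denoting $d/dz$ by a dot, put

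$$y=(\beta+z^2)e,\qquad \varepsilon=z^8,\qquad g=\varepsilon y,\qquad \tilde F=F(x)+z^2Ax+g(z),$$

$$\tilde f=f(x)+z|x|^2-z^2\langle e,F'(0)x\rangle-z^2\langle y(z),Ax\rangle-\int_0^z\langle y,\dot g\rangle\,d\zeta .$$

The two required equalities follow from $f'(0)+\beta F'(0)^Te=0$. With $\xi=B(z)w+\omega\dot g$, a direct computation gives

$$\Omega=L''(0,y)[w,w]+2z|w|^2-2\omega\langle\dot y,\xi\rangle+\langle\dot y,\dot g\rangle\omega^2+\varepsilon^{-1}|\xi|^2 .$$

The sum of the last three terms is at least

$$\frac{|\xi|^2}{2\varepsilon}+\big(\langle\dot y,\dot g\rangle-2\varepsilon|\dot y|^2\big)\omega^2=\frac{|\xi|^2}{2z^8}+(16\beta z^8+12z^{10})\omega^2 .$$

Since $|\dot g|=8\beta z^7+10z^9$, the coefficient of $\omega^2$ is at least $z|\dot g|\ge cz^{-6}|\dot g|^2$. So this sum is at least $cz^{-6}|B(z)w|^2$. Applying (12), and (13) with $q=L''(0,\beta e)$, we get

$$\Omega\ge(z-Kz^2)|w|^2+(cz^{-2}-Kz^{-1})\rho^2\ge0 .$$

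In both cases, $(1,y)/|(1,y)|\to\lambda$ as $z\to0+$. $\square$

## 4. DISCUSSION

Theorem 2.1 gives a condition for the boundedness of the multiplier estimates. If the data are analytic and $\Lambda_{k-1}$ has no singular element, then the estimates $y_j$ of every penalty sequence are bounded. If such a sequence exists, then $x_0$ has a normal multiplier. The usual limiting argument needs the same assumption on the larger set $\Lambda_k$. For a single equality constraint with $F'(x_0)=0$, it now suffices that $F''(x_0)$ be indefinite, instead of having two eigenvalues of each sign.

Theorem 2.2 bears on the following question.

*When does the method deliver a universal multiplier, that is, one serving for all $h$ in (1)?*

Let the assumptions of Theorem 2.2 hold, and let $\operatorname{rank}F'(x_0)=k-1$. Then $\operatorname{codim}N=k-1$, so the Hessian of every limit multiplier is non-negative on all of $N$. If some multiplier has positive coordinates for all the inequalities, then $\mathcal K\subseteq N$, and every limit multiplier is universal. Under $(MFCQ)$, the existence of a multiplier with a non-negative Hessian on $N$ is known in this situation (Baccari and Trad, 2004; Mascarenhas, 2019). Theorem 2.2 shows that a penalty sequence cannot produce any other.

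In particular, every limit multiplier is universal at an abnormal minimizer of an analytic problem with $k=2$ and $(MFCQ)$, the case singled out in (Arutyunov, Karamzin and Pereira, 2008). Here both constraints are inequalities, and their gradients are positively proportional. If $f'(x_0)\ne0$, then $\mathcal K=N$. If $f'(x_0)=0$, then the multiplier is unique, and it is universal by (1).

We turn to the role of the assumptions. Example $(E1)$ shows that $(H1)$ and $(H2)$ cannot both be omitted. There $\Psi_0$ is the function $x_1^3$, whose degree is odd. Changing one exponent gives

$$(E2)\quad\begin{cases}-x_1^2\to\min\\ \text{subject to }\ x_1^2+x_1x_2^2=0 .\end{cases}$$

The same points $(0,\tau)$ again produce the multiplier $(1,0)\notin\Lambda_0$. Now the multiplier proportional to $(1,2)$ is normal and universal, so $(H1)$ holds and the origin satisfies even the classical second-order necessary conditions. Theorem 2.2 nevertheless implies that the origin is not a minimizer, and indeed $f=-x_2^4$ on the feasible parabola $x_1=-x_2^2$. Thus minimality is needed in Theorem 2.2. The example also shows that the output of the method can reject a point that passes the test (1).

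Analyticity cannot be replaced by infinite differentiability. Put $\alpha(\tau)=e^{-1/\tau^2}$ and $\varphi(\tau)=\alpha(\tau)^2(3+\sin\tau^{-3})$, both extended by zero at $\tau=0$. The function $\varphi$ has strict local minimizers $\tau_j\to0+$. Consider

$$(E3)\quad\begin{cases}\varphi(x_2)-x_1^2\to\min\\ \text{subject to }\ x_1^2+\alpha(x_2)x_1=0 .\end{cases}$$

On the feasible set, $f\ge\alpha(x_2)^2$, so the origin is a strict abnormal minimizer. Hypothesis $(H1)$ holds as in $(E2)$. If $2\varepsilon_j<\alpha(\tau_j)^2$, then $(0,\tau_j)$ is a local minimizer of $P_{\varepsilon_j}$. The limit multiplier is $(1,0)\notin\Lambda_0$, so the conclusion of Theorem 2.2 fails.

For Theorem 2.1, consider

$$(E4)\quad\begin{cases}x_2+\psi(x_1)\to\min\\ \text{subject to }\ x_1x_2=0 ,\end{cases}$$

where $\psi=\varphi$ or $\psi=0$. At the origin, all multipliers are singular and $\Lambda_0=\emptyset$. For fixed $x_1=\tau>0$, the minimum of $P_\varepsilon$ equals $\psi(\tau)-\varepsilon/(2\tau^2)$ and is attained at $x_2=-\varepsilon/\tau^2$. If $\psi=\varphi$ and $\varepsilon_j\to0$ fast enough, then $P_{\varepsilon_j}$ has local minimizers near $(\tau_j,0)$ that converge to the origin. So Theorem 2.1 also fails for $C^\infty$ data.

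The case $\psi=0$ shows that the errors $O(\varepsilon)$ cannot be enlarged. At the point $(\tau,-\varepsilon/\tau^2)$,

$$P_\varepsilon'=(\varepsilon\tau^{-3},0),\qquad P_\varepsilon''=\begin{pmatrix}\varepsilon\tau^{-4}&-2\tau^{-1}\\-2\tau^{-1}&\varepsilon^{-1}\tau^2\end{pmatrix}\ge-3\varepsilon\tau^{-4}I .$$

Let $\eta(\varepsilon)/\varepsilon\to\infty$, and let $\tau\to0$ slowly enough as $\varepsilon\to0$. These points converge to the origin and satisfy (3) and (4) with $\eta(\varepsilon)$ in place of $C\varepsilon$. Hence Theorem 2.1 is false for every such tolerance.

Finally, $\Lambda_{k-1}$ cannot be replaced by $\Lambda_{k-2}$ in Theorem 2.2 for any $k\ge2$. For $x\in R^k$, consider

$$(E5)\quad\begin{cases}-|x|^2\to\min\\ \text{subject to }\ x_1^2-x_2^2-\dots-x_k^2=0,\\ \phantom{\text{subject to }}\ 2x_1x_i=0,\quad i=2,\dots,k .\end{cases}$$

Here $|F(x)|=|x|^2$, so the origin is the only feasible point, and the second-order sufficient condition holds. The point $(\sqrt\varepsilon,0,\dots,0)$ minimizes $P_\varepsilon$ globally, with $y=(1,0,\dots,0)$. The corresponding Lagrangian is $-2(x_2^2+\dots+x_k^2)$, so the limit multiplier belongs to $\Lambda_{k-1}\setminus\Lambda_{k-2}$.
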